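# A horizon-free bound for nested buffered probability of failure in convex stochastic programming with log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buffered probability has been brought into multistage stochastic programming as an assessment of a terminal loss, and doubt has been expressed about whether it has a sensible nested form. Here a nested, time-consistent form is defined as the worst probability of failure over all noise processes dominated, stage by stage, by the nominal noise in convex order. The main result concerns problems with independent log-concave noise and a safe set that is jointly convex in decisions and noise. For these, the optimal nested buffered probability is at most 47 times the optimal probability of failure, whatever the number of stages, the dimensions and the number of constraints. For compact safe sets, a policy that averages the decisions along two virtual histories achieves the bound. If in addition the noise is Gaussian, the ordinary dynamic programming policy achieves the factor 6.31. Examples show that the best general constant exceeds 2.78, and that neither joint convexity nor log-concavity can be dropped.

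**Keywords** Multistage stochastic programming · Probability of failure · Buffered probability of exceedance · Time consistency · Convex order · Log-concave distributions · Distributional robustness

**Mathematics Subject Classification** 90C15 · 90C39 · 60E15

## 1 Introduction

Reliability requirements are usually stated through the probability $\mathrm{POE}_\tau(X)$ that a loss $X$ exceeds a threshold $\tau$. That quantity does not respect aversion to risk, since adding zero-mean noise to $X$ can lower it. The *buffered* probability of exceedance [13,19] is free of this defect. For $EX<\tau<\sup X$, it is the level $1-\alpha$ at which $\mathrm{CVaR}_\alpha(X)=\tau$, and it satisfies

$$\mathrm{bPOE}_\tau(X)=\min_{\lambda\ge0}E\big[\max\{0,\lambda(X-\tau)+1\}\big]. \tag{1.1}$$

Static versions for random vectors have been developed in [6].

Rockafellar and Uryasev [20] showed how to minimize the bPOE of a terminal loss in a convex multistage problem. They raised the issue of time consistency, but regarded it as doubtful that failure probabilities admit a meaningful nested treatment. There are grounds for that doubt. Among relevant time-consistent risk measures, only the entropic ones and their limits depend on the terminal distribution alone [1,10]. Compositions of conditional risk measures [21] can be far more conservative than their static counterparts [9]. For instance, composing $\mathrm{CVaR}_\alpha$ over a sum of $N$ independent standard normal variables gives $N$ times the one-stage value. Equating this to the threshold $3\sqrt N$ yields a level $1-\alpha$ that tends to 1, although the probability of exceedance stays near $0.00135$.

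Terminal bPOE can lose contact with the probability of failure as well. If $\xi$ is standard normal and $X=\max\{-\delta,\xi-\beta\}$, then $\mathrm{POE}_0(X)=\mathrm{prob}\{\xi>\beta\}$ for all $\delta>0$, but $\mathrm{bPOE}_0(X)=1$ when $\delta$ is small. The question is thus whether an objective can be buffered and time consistent while remaining close to the probability of failure.

Our aim is to show that it can. We nest the property that makes bPOE risk averse, namely that it is the largest probability of exceedance among all distributions that are less dispersed in convex order. The *nested buffered probability of failure* of a policy is then its largest failure probability when, at each stage and with knowledge of the past, an adversary may replace the nominal noise distribution by a less dispersed one. Let $\bar p^*$ be the infimum of this over policies, and let $p^*$ be the infimum of the nominal failure probability. We prove that if the noise vectors are independent with log-concave densities, and the safe set is jointly convex in decisions and noise, then

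$$p^*\le \bar p^*\le 47\,p^*. \tag{1.2}$$

This covers multistage linear constraints with such noise on the right-hand side, and linear control systems with additive noise and convex constraints. The bound is relative, so it keeps its force for rare failures.

The closest classical fact is that $\mathrm{bPOE}_\tau(X)\le e\,\mathrm{POE}_\tau(X)$ for a log-concave scalar $X$. It comes from Grünbaum's inequality [7] and belongs to the tail comparisons studied in [17]. Convex order was used for ambiguous chance constraints in [15]. Multistage failure probabilities are commonly bounded by allocating risk through Boole's inequality [16] or by martingale estimates [5,11]. We know of no earlier comparison like (1.2) between the optimal values of problems with recourse. Two existing tools are essential to us: the log-concavity of optimal success probabilities [18,24], and a decomposition of log-concave distributions due to Hua, Song and Tudose [8].

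The obstacle is that the probability of eventual failure need not be a convex function of the history. Jensen's inequality can therefore fail at every stage, and a constant factor lost per stage would compound exponentially. We get around this by representing the actual history as the midpoint of two virtual histories. A new inequality for pairs of log-concave functions shows that each observation can be divided between them with no loss in a suitable potential. Midpoint arguments go back to Lévy's inequalities for symmetric random vectors, but no symmetry is available here.

Section 2 sets up the model and reviews the tools. Section 3 proves (1.2). Section 4 obtains a smaller constant for Gaussian noise, and Sect. 5 tests the assumptions on examples. The results concern optimal values and policies. We do not claim that the nested objective is convex in the policy, or that progressive hedging minimizes it. Our policies use the value functions of the nominal problem, and the cost of computing those is not addressed.

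## 2 Background in buffering and dynamic programming

In stage $k=1,\dots,N$, a decision $x_k\in\mathbb R^{n_k}$ is made and then a noise vector $\xi_k\in\mathbb R^{d_k}$ is observed. A stage may have no decision, and a final recourse decision can be modeled by adding a stage whose noise is irrelevant. The *history* is

$$h_k=(x_1,\xi_1,\dots,x_k,\xi_k),$$

and a *policy* $x(\cdot)$ specifies each $x_k$ as a Borel function of $(\xi_1,\dots,\xi_{k-1})$. All constraints are collected in a Borel *safe set* $K$, and failure is the event $h_N\notin K$. Our assumptions are that

$$\text{nominally, }\xi_1,\dots,\xi_N\text{ are independent, with laws }\mu_k\text{ having log-concave densities}, \tag{2.1}$$

$$K\text{ is convex}. \tag{2.2}$$

Serial dependence through a linear time series model is covered by taking the $\xi_k$ to be its innovations. With $P=\mu_1\otimes\dots\otimes\mu_N$, the nominal problem has optimal value

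$$p^*=\inf_{x(\cdot)}P\{h_N\notin K\}. \tag{2.3}$$

For laws with finite means, the *convex order* $\nu\preceq\mu$ means that $\int\phi\,d\nu\le\int\phi\,d\mu$ for every finite convex function $\phi$. Define the *buffered expectation* of a bounded Borel function $\psi$ by

$$\mathcal B_\mu[\psi]=\sup_{\nu\preceq\mu}\int\psi\,d\nu. \tag{2.4}$$

This is the least evaluation that dominates the expectation and is nondecreasing in $\mu$ for the convex order.

If $X$ has law $\mu$ on $\mathbb R$ and $EX<\tau<\sup X$, then $\mathcal B_\mu[1_{(\tau,\infty)}]=\mathrm{bPOE}_\tau(X)$. One inequality holds because the integrands in (1.1) are convex majorants of $1_{(\tau,\infty)}$. The other follows by collapsing the $\alpha$-tail of $X$ to its mean, for any $\alpha$ with $\mathrm{CVaR}_\alpha(X)>\tau$.

Let $\mathcal Q$ be the set of laws $Q$ of $(\xi_1,\dots,\xi_N)$ under which, for every $k$, the conditional law of $\xi_k$ given $(\xi_1,\dots,\xi_{k-1})$ is almost surely $\preceq\mu_k$. These laws may be discrete, and they need not make the stages independent. The *nested buffered probability of failure* and its optimal value are

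$$\bar p(x(\cdot))=\sup_{Q\in\mathcal Q}Q\{h_N\notin K\},\qquad \bar p^*=\inf_{x(\cdot)}\bar p(x(\cdot)). \tag{2.5}$$

Since $P\in\mathcal Q$, we have $p^*\le\bar p^*$. Unlike terminal bPOE, these quantities depend only on $K$, and not on a loss function chosen to describe it.

The set $\mathcal Q$ is rectangular (cf. [22]), so both problems have backward recursions. Starting from $S_N=1_K$ and $W_N=1-1_K$, put

$$\bar S_k(h_{k-1},x_k)=\int S_k(h_{k-1},x_k,\cdot)\,d\mu_k,\qquad S_{k-1}(h_{k-1})=\max_{x_k}\bar S_k(h_{k-1},x_k), \tag{2.6}$$

$$\bar W_k(h_{k-1},x_k)=\mathcal B_{\mu_k}[W_k(h_{k-1},x_k,\cdot)],\qquad W_{k-1}(h_{k-1})=\min_{x_k}\bar W_k(h_{k-1},x_k). \tag{2.7}$$

We will use Prékopa's theorem [18] that integrating out variables preserves log-concavity. In particular, an affine real function of a log-concave random vector is constant or has a log-concave density, and its survival function is log-concave. We call a real random variable log-concave in either case. Grünbaum's inequality, in the form in [12], says that such a variable is at least its mean with probability at least $1/e$.

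**Proposition 1** (time consistency) *Assume (2.1)–(2.2) with $K$ compact. The functions $S_k,\bar S_k$ are upper semicontinuous and log-concave, the functions $W_k,\bar W_k$ are lower semicontinuous, and the extrema in (2.6)–(2.7) are attained by Borel selections. After any history $h_k$, the remaining parts of problems (2.3) and (2.5) have optimal values $1-S_k(h_k)$ and $W_k(h_k)$, and the respective selections are optimal for them. In particular, $p^*=1-S_0$ and $\bar p^*=W_0$.*

*Proof* Outside the corresponding projections of $K$, the $S$-functions equal 0 and the $W$-functions equal 1. The extrema can therefore be taken over fixed compact balls. Semicontinuity passes through the integrals by Fatou's lemma, and lower semicontinuity passes through the supremum in (2.4). Minimizing a lower semicontinuous function over a compact factor preserves lower semicontinuity and admits a Borel selection [2, Proposition 7.33]. Log-concavity is preserved by integration and by partial maximization, as in [24].

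A policy that selects minimizers in (2.7) makes $W_k(h_k)$ a supermartingale under every $Q\in\mathcal Q$, so $\bar p^*\le W_0$. Conversely, for lower semicontinuous $\psi$, the supremum in (2.4) can be restricted to a fixed countable weakly dense set of laws $\nu\preceq\mu$. Given any policy, take in each stage the first of these laws that comes within $\varepsilon/N$ of $\bar W_k$. This defines $Q\in\mathcal Q$ with failure probability at least $W_0-\varepsilon$. The argument applies equally after any history, and it applies to (2.3) with $\mu_k$ as the only law available. □

The next fact reduces buffered expectations to the means of log-concave laws. It is a consequence of [8, Lemma 3.1 and Proposition 3.3]. We include the argument from there for completeness.

**Lemma 1** *Let $\mu$ have a log-concave density on $\mathbb R^d$, and let $\psi$ be bounded and lower semicontinuous. Then $\mathcal B_\mu[\psi]$ is the supremum of $\sum_jq_j\psi(c_j)$ over all representations of $\mu$ as a finite mixture $\sum_jq_j\nu_j$, where $\nu_j$ has a log-concave density and mean $c_j$.*

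*Proof* For any such mixture, $\sum_jq_j\delta_{c_j}\preceq\mu$ by Jensen's inequality. For the converse, suppose $\xi\sim\mu$ has mean 0. Any $\nu\preceq\mu$ is a weak limit of finitely supported laws $\preceq\mu$, obtained by taking conditional means on refining partitions. By lower semicontinuity, it suffices to show that if $\sum_jq_j\delta_{c_j}\preceq\mu$, with all $q_j>0$, and $0<t<1$, then there is a mixture with weights $q_j$ and means $tc_j$.

For a tuple $A$ of affine functions $A_j$, let

$$J(A)=E\log\sum_jq_je^{A_j(\xi)}-\sum_jq_jA_j(tc_j).$$

Adding a common affine function to all $A_j$ leaves $J$ unchanged, so we may impose $\sum_jq_jA_j=0$. Then $A^*=\max_jA_j$ is nonnegative and convex, and

$$\sum_jq_jA_j(tc_j)=t\sum_jq_jA_j(c_j)\le t\,EA^*(\xi).$$

Thus $J(A)\ge(1-t)EA^*(\xi)+\log\min_jq_j$. On the subspace in question, $EA^*(\xi)$ is continuous, positively homogeneous, and positive for $A\ne0$. Hence $J$ attains its minimum.

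At a minimizer, the log-concave functions $\pi_j=q_je^{A_j}/\sum_iq_ie^{A_i}$ satisfy $E\pi_j(\xi)=q_j$ and $E[\xi\pi_j(\xi)]=q_jtc_j$. They sum to 1, so we can take $d\nu_j=q_j^{-1}\pi_j\,d\mu$. □

We also need two estimates that come from the standard comparison of log-concave tails with exponential ones. Write $Y_+=\max\{0,Y\}$.

**Lemma 2** *If $Y$ is a log-concave real random variable with mean $y>0$, then $E[1-e^{-Y_+}]\ge ye^{-y}$. If moreover $Y\ge0$, then $EY^2\le2y^2$.*

*Proof* The constant case is clear. Otherwise let $F(t)=\mathrm{prob}\{Y>t\}$, $F(0)=q=e^{-s}$ and $\theta=EY_+/q$. The functions $F(t)$ and $qe^{-t/\theta}$ agree at 0 and have equal integrals over $[0,\infty)$, and the logarithm of their ratio is concave. Consequently $F(t)-qe^{-t/\theta}$ changes sign at most once on $(0,\infty)$, from positive to negative, and it is nonpositive on $(-\infty,0)$. The first property gives

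$$EY_+^2=\int_0^\infty2tF(t)\,dt\le2q\theta^2,\qquad E[1-e^{-Y_+}]=\int_0^\infty e^{-t}F(t)\,dt\ge\frac{q\theta}{1+\theta}.$$

When $Y\ge0$ we have $q=1$ and $\theta=y$, which proves the moment bound. The second property gives

$$y=q\theta-\int_{-\infty}^0(1-F(t))\,dt\le q\theta-\int_{-s\theta}^0(1-qe^{-t/\theta})\,dt=\theta(1-s).$$

Hence $s<1$, and $q\theta/(1+\theta)\ge e^{-s}y/(1+y-s)\ge ye^{-y}$. □

## 3 Bounding the nested buffered probability

The central step is an inequality that replaces two integrals by two evaluations at points placed symmetrically about the mean.

**Theorem 1** *Let $\mu$ have a log-concave density on $\mathbb R^d$ with mean $c$. Let $S_+,S_-:\mathbb R^d\to[0,1]$ be upper semicontinuous and log-concave, with $s_\pm=\int S_\pm\,d\mu\ge e^{-1/12}$. Then there exists $z\in\mathbb R^d$ such that*

$$S_+(c+z)^{18}+S_-(c-z)^{18}\ge s_+^{18}+s_-^{18}. \tag{3.1}$$

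If $\mu$ were symmetric about $c$, a random choice of $z$ would give this with exponent 1. The higher exponent rewards moving one value up and the other down, and this reward will compensate for asymmetry.

In preparing for the proof, take $c=0$ and $\zeta\sim\mu$. Call $v$ a *halving vector* if some hyperplane divides $\mathbb R^d$ into two half-spaces of probability $1/2$ on which $\zeta$ has conditional means $v$ and $-v$. The set $V$ of halving vectors is symmetric. It has two further properties.

First, for every linear function $\ell\ne0$ there exists $v_\ell\in V$ with

$$\ell(v_\ell)>0,\qquad E\,\ell(\zeta)^2\le3\,\ell(v_\ell)^2. \tag{3.2}$$

To see this, cut at the median of $\ell(\zeta)$, and let $\alpha_\pm>0$ be the conditional mean distances of $\ell(\zeta)$ from that median. Then $\ell(v_\ell)=(\alpha_++\alpha_-)/2$. Applying the moment bound in Lemma 2 on each half gives

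$$E\,\ell(\zeta)^2\le\alpha_+^2+\alpha_-^2-\tfrac14(\alpha_+-\alpha_-)^2\le\tfrac34(\alpha_++\alpha_-)^2.$$

Second, if $w:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and convex, and $v\in V$, then

$$E[1-e^{-w(\zeta)}]\ge te^{-2t}\quad\text{for all finite }t\text{ with }0\le t\le\tfrac12\big(w(v)+w(-v)\big). \tag{3.3}$$

For this, write $2t=t_++t_-$ with $0\le t_\pm\le w(\pm v)$. There are affine minorants of $w$ taking any prescribed value below $t_+$ at $v$, and likewise for $t_-$ at $-v$. Lemma 2, applied to these on the two halves, bounds the conditional expectations of $1-e^{-w(\zeta)}$ from below by $t_\pm e^{-t_\pm}\ge t_\pm e^{-2t}$. Averaging gives (3.3).

**Lemma 3** *Let $u:\mathbb R^d\to[0,\infty]$ be lower semicontinuous and convex, with $\bar u=-\log Ee^{-u(\zeta)}\le1/12$. Then there are a number $b\ge0$ and an odd function $t:V\to\mathbb R$ such that*

$$e^{-18u(v/2)}\ge e^{-18\bar u}\,\frac{e^{t(v)}}{\cosh b}\quad\text{for all }v\in V, \tag{3.4}$$

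*and $t(v)\ge b$ for at least one $v\in V$.*

*Proof* Let $f=u-\bar u$, so that $f\ge-1/12$ and $Ee^{-f(\zeta)}=1$. We first show that

$$M:=\sup_{v\in V}\tfrac12\big(f(v)+f(-v)\big)\le\tfrac1{64}. \tag{3.5}$$

Otherwise (3.3), applied to $u$ at the level $\bar u+1/64$, would give

$$e^{2\bar u}-e^{\bar u}\ge\big(\bar u+\tfrac1{64}\big)e^{-1/32}.$$

The left side is convex in $\bar u$ and the right side is affine. The inequality is false at $\bar u=0$. It is also false at $\bar u=1/12$, where the left side is below $0.095$ and the right side is above $0.095$. It is therefore false throughout $[0,1/12]$.

By (3.2), $V$ spans $\mathbb R^d$, so (3.5) implies that $f$ is finite near 0. Using a subgradient there, write

$$f=m+\ell+r,\qquad m=f(0),$$

with $\ell$ linear and $r\ge0$ convex. Put

$$R=M-m=\sup_{v\in V}\tfrac12\big(r(v)+r(-v)\big),\qquad \Lambda=M-\tfrac12R,\qquad o(v)=\tfrac14\big(f(v)-f(-v)\big).$$

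Convexity gives $f(v/2)\le\frac12(m+f(v))\le\Lambda+o(v)$. Thus (3.4) holds with

$$t(v)=-18\,o(v),\qquad \cosh b=e^{18\max\{0,\Lambda\}}.$$

If $\Lambda\le0$, then $b=0$, and the last assertion holds because $t$ is odd. Assume from now on that $\Lambda>0$. Then $M>0$, and for some $\rho\in[0,2)$,

$$R=\rho M,\qquad m=(1-\rho)M,\qquad \Lambda=(1-\rho/2)M.$$

We will show that this forces $\sigma^2=E\,\ell(\zeta)^2$ to be at least of order $M$.

Let $\chi(s)=1-e^{-s}$ for $s\ge-1/12$, and continue $\chi$ to the left by its tangent line. Then $\chi$ is concave, $E\chi(f(\zeta))=0$, and $\chi(s)\ge s-\kappa s^2$ with $\kappa=\frac12e^{1/12}$. For $0<\theta<1$, concavity and (3.3) give

$$\begin{aligned}0&\ge\theta\,E\chi\Big(\frac{m+\ell(\zeta)}{\theta}\Big)+(1-\theta)\,E\chi\Big(\frac{r(\zeta)}{1-\theta}\Big)\\&\ge m-\frac{\kappa(m^2+\sigma^2)}{\theta}+Re^{-2R/(1-\theta)}\\&\ge M-\frac{\kappa(m^2+\sigma^2)}{\theta}-\frac{2R^2}{1-\theta}.\end{aligned}$$

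Here (3.3) is used along halving vectors that approach the supremum $R$. Optimizing over $\theta$, we obtain

$$\sqrt M\le\sqrt{\kappa(m^2+\sigma^2)}+\sqrt2\,R. \tag{3.6}$$

Let $a=1-\sqrt2\rho/8$, which exceeds $0.64$. From (3.5) we have $R\le\rho\sqrt M/8$ and $m^2\le M/64\le0.04\,a^2M$. Since $1/\kappa>1.84$, inequality (3.6) yields

$$\sigma^2\ge1.84\,a^2M-m^2\ge1.8\,a^2M.$$

In particular $\ell\ne0$, and (3.2) gives $\ell(v_\ell)\ge a\sqrt{0.6M}$. Therefore

$$2\,o(v_\ell)\ge\ell(v_\ell)-R\ge(0.774-0.262\rho)\sqrt M\ge\frac{3-\rho}{4}\sqrt M\ge\sqrt{\Lambda/2},$$

where the last step uses $3-\rho\ge2\sqrt{2-\rho}$.

It follows that $t(-v_\ell)\ge s$ for $s=18\sqrt{\Lambda/8}$. Because $s^2=\frac{81}2\Lambda\le\frac{81}{128}<\frac23$, we have

$$\log\cosh s\ge\frac{s^2}2-\frac{s^4}{12}\ge\frac49s^2=18\Lambda=\log\cosh b.$$

Hence $t(-v_\ell)\ge b$. □

*Proof of Theorem 1* Apply Lemma 3 to $u_\pm=-\log S_\pm$, obtaining $b_\pm$ and $t_\pm$. Let $w_\pm=s_\pm^{18}$. For $v\in V$, the left side of (3.1) at $z=v/2$ is at least

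$$T(v)=w_+\frac{e^{t_+(v)}}{\cosh b_+}+w_-\frac{e^{-t_-(v)}}{\cosh b_-}.$$

The statement is symmetric in the two functions, so we may assume $w_+\tanh b_+\ge w_-\tanh b_-$. Choose $v$ with $t_+(v)\ge b_+$. If $t_-(v)\le b_-$, then

$$T(v)\ge w_+(1+\tanh b_+)+w_-(1-\tanh b_-)\ge w_++w_-.$$

If instead $t_-(v)>b_-$, then

$$\tfrac12\big(T(v)+T(-v)\big)=w_+\frac{\cosh t_+(v)}{\cosh b_+}+w_-\frac{\cosh t_-(v)}{\cosh b_-}\ge w_++w_-.$$

In both cases, one of $z=\pm v/2$ satisfies (3.1). □

The restriction $s_\pm\ge e^{-1/12}$ can be removed by truncation. Define the potential

$$G(s,s')=\min\big\{1,\ \gamma\,(2-s^{18}-(s')^{18})\big\},\qquad\gamma=\frac1{1-e^{-3/2}}. \tag{3.7}$$

It is continuous, concave and nonincreasing on $[0,1]^2$. It satisfies

$$G(s,s')=1\ \text{ if }\min\{s,s'\}\le e^{-1/12},\qquad G(s,s)\le36\gamma(1-s)\le47(1-s). \tag{3.8}$$

**Lemma 4** *Let $\mu$ have a log-concave density on $\mathbb R^d$. Let $S_\pm:\mathbb R^d\to[0,1]$ be upper semicontinuous, log-concave, and zero outside the ball $\{|y|\le L\}$. Put*

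$$\psi(y)=\min_{|z|\le L}G\big(S_+(y+z),S_-(y-z)\big).$$

*Then $\mathcal B_\mu[\psi]\le G\big(\int S_+\,d\mu,\int S_-\,d\mu\big)$.*

*Proof* The function $\psi$ is lower semicontinuous. The expression being minimized is below 1 only if $|y\pm z|\le L$, which implies $|z|\le L$. Hence $\psi(y)$ is also the minimum over all $z$.

Take a mixture $\mu=\sum_jq_j\nu_j$ as in Lemma 1, and let $s_j^\pm=\int S_\pm\,d\nu_j$. Then $\psi(c_j)\le G(s_j^+,s_j^-)$. This is trivial when the right side is 1, and otherwise it follows from (3.8) and Theorem 1 applied to $\nu_j$. By concavity,

$$\sum_jq_j\psi(c_j)\le G\Big(\sum_jq_js_j^+,\ \sum_jq_js_j^-\Big)=G\Big(\int S_+\,d\mu,\int S_-\,d\mu\Big).$$

Lemma 1 completes the proof. □

No factor is lost in this inequality, so it can be repeated over any number of stages. Suppose $K$ is compact, with $|h_N|\le L$ on $K$.

**Two-history policy.** *Starting from empty virtual histories $h_0^+$ and $h_0^-$, proceed as follows in stage $k$, using Borel selections.*

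(a) *Choose $x_k^\pm$ to maximize $\bar S_k(h_{k-1}^\pm,\cdot)$, and implement*

$$x_k=\tfrac12(x_k^++x_k^-).$$

(b) *After observing $\xi_k$, choose $z_k$ to maximize over $|z|\le L$ the expression*

$$S_k(h_{k-1}^+,x_k^+,\xi_k+z)^{18}+S_k(h_{k-1}^-,x_k^-,\xi_k-z)^{18}, \tag{3.9}$$

*and set $h_k^\pm=(h_{k-1}^\pm,x_k^\pm,\xi_k\pm z_k)$.*

The selections exist for the same reason as in Proposition 1. After taking logarithms, step (a) consists of two convex problems. Step (b) reduces to a family of convex problems indexed by one scalar, through the identity

$$\log(e^A+e^B)=\max_{0\le\theta\le1}\big\{\theta A+(1-\theta)B-\theta\log\theta-(1-\theta)\log(1-\theta)\big\}.$$

The policy uses only the nominal recursion (2.6) and needs no knowledge of $Q$.

**Theorem 2** *Under assumptions (2.1)–(2.2),*

$$p^*\le\bar p^*\le47\,p^*. \tag{3.10}$$

*If $K$ is compact, the two-history policy fails with probability at most $47p^*$ under every $Q\in\mathcal Q$. In that case the comparison also holds after every history:*

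$$1-S_k(h_k)\le W_k(h_k)\le47\,\big(1-S_k(h_k)\big). \tag{3.11}$$

*Proof* Let $K$ be compact, fix $Q\in\mathcal Q$, and follow the two-history policy. Put

$$Z_k=G\big(S_k(h_k^+),S_k(h_k^-)\big).$$

Given the past, step (b) makes $Z_k=\psi(\xi_k)$, where $\psi$ is the function in Lemma 4 for $S_\pm=S_k(h_{k-1}^\pm,x_k^\pm,\cdot)$. The conditional law of $\xi_k$ is $\preceq\mu_k$, so that lemma and step (a) give

$$E_Q[Z_k\mid\xi_1,\dots,\xi_{k-1}]\le G\big(\bar S_k(h_{k-1}^+,x_k^+),\bar S_k(h_{k-1}^-,x_k^-)\big)=Z_{k-1}.$$

The actual history is $h_N=\frac12(h_N^++h_N^-)$. If it lies outside the convex set $K$, so does one of the virtual histories, and then $Z_N=1$. Hence

$$Q\{h_N\notin K\}\le E_QZ_N\le G(S_0,S_0)\le47p^*.$$

This proves (3.10) for compact $K$. Applying it to the section of $K$ at $h_k$ gives (3.11), by Proposition 1.

For general $K$, take a policy with nominal failure probability below $p^*+\varepsilon$. By inner regularity of the law of its history, some compact subset of $K$ has probability at least $1-p^*-2\varepsilon$. The convex hull $K'$ of that subset is compact and lies in $K$. The two-history policy for $K'$ then shows that $\bar p^*\le47(p^*+2\varepsilon)$. □

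For expected costs that are jointly convex in decisions and noise, replacing the noise by conditional means yields a lower bound on the optimal value. This is the Jensen bound of stochastic programming [3]. Theorem 2 provides a counterpart for the probability of failure.

**Corollary 1** (scenario trees) *Assume (2.1)–(2.2). Construct a finite scenario tree as follows. At each node of depth $k-1$, choose a finite Borel partition of $\mathbb R^{d_k}$, and branch to the $\mu_k$-conditional means of its cells with the probabilities of those cells. Then the optimal failure probability on the tree is at most $47p^*$.*

*Proof* The law of the tree belongs to $\mathcal Q$. □

The comparison extends to objectives that grade a failure by its size.

**Corollary 2** (capped losses) *Assume (2.1), and let $f$ be a Borel convex function of $h_N$ with values in $[0,\infty]$. Then*

$$\inf_{x(\cdot)}\sup_{Q\in\mathcal Q}E_Q\min\{1,f(h_N)\}\le47\inf_{x(\cdot)}E_P\min\{1,f(h_N)\}.$$

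*Proof* Add a stage with no decision and with $\mu_{N+1}$ uniform on $[0,1]$. Apply Theorem 2 to $K=\{f(h_N)\le\xi_{N+1}\}$, and restrict the adversary to the laws $Q\otimes\mu_{N+1}$. □

## 4 Sharpening the bound in the Gaussian case

For Gaussian noise, the success probabilities have a stronger concavity property, and the virtual histories become unnecessary. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Ehrhard's inequality [4] says that, for a nondegenerate Gaussian measure $\Gamma$, convex sets $C_0,C_1$ of positive measure and $0<\theta<1$,

$$\Phi^{-1}\big(\Gamma((1-\theta)C_0+\theta C_1)\big)\ge(1-\theta)\Phi^{-1}(\Gamma(C_0))+\theta\,\Phi^{-1}(\Gamma(C_1)). \tag{4.1}$$

We combine it with the following substitute for Jensen's inequality.

**Lemma 5** *If $X$ is a log-concave real random variable with mean 0, and $\beta\ge1$, then $E\Phi(X-\beta)\ge\Phi(-\beta)$.*

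*Proof* Assume $X$ is not constant. Put $m=EX_+$ and $q=\mathrm{prob}\{X>0\}\ge1/e$. Let $A$ and $B$ have the densities $\mathrm{prob}\{X>t\}/m$ and $\mathrm{prob}\{X<-t\}/m$ on $[0,\infty)$. Then

$$E\Phi(X-\beta)-\Phi(-\beta)=m\,\varphi(\beta)\big(Ee^{\beta A-A^2/2}-Ee^{-\beta B-B^2/2}\big).$$

The difference in parentheses increases with $\beta$, so it suffices to treat $\beta=1$.

With $w=m/(1-q)$, the density of $B$ is at most $1/w$. Therefore

$$Ee^{-B-B^2/2}\le\frac{1-e^{-w}}w\le\frac1{1+w/2}. \tag{4.2}$$

If $A\le1$ almost surely, then $Ee^{A-A^2/2}\ge1$ and we are done. Otherwise write $\mathrm{prob}\{A>1\}=e^{-\lambda}$. The survival function of $A$ is log-concave, with logarithmic right derivative $-q/m$ at 0. Thus $1/\lambda\le m/q\le(e-1)w$. The survival function also lies above $e^{-\lambda t}$ on $[0,1]$ and below it on $[1,\infty)$. Since $e^{t-t^2/2}$ increases on the first interval and decreases on the second,

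$$Ee^{A-A^2/2}\ge\lambda\int_0^\infty e^{(1-\lambda)t-t^2/2}\,dt=\frac{\lambda}{H(\lambda-1)},\qquad H=\frac{\varphi}{1-\Phi}.$$

Now $1-H'(s)$ is the variance of a standard normal variable conditioned to exceed $s$, so $H(\lambda-1)\le H(-1)+\lambda$. Also $(e-1)H(-1)=0.494\ldots<\frac12$. Hence $Ee^{A-A^2/2}\ge1/(1+w/2)$, which together with (4.2) finishes the proof. □

**Theorem 3** *Let the nominal noise vectors be independent and nondegenerate Gaussian, and let $K$ be compact and convex. Then every policy that selects a maximizer in (2.6) after each history satisfies*

$$\bar p(x(\cdot))\le\frac{p^*}{\Phi(-1)}\le6.31\,p^*.$$

*Proof* For an upper semicontinuous function $S$ with values in $[0,1]$, consider the closed set $D(S)=\{(y,t)\mid\Phi(t)\le S(y)\}$. This set is convex for every function in (2.6), by backward induction. Indeed, $D(S_N)=K\times\mathbb R$. The value $\bar S_k(h_{k-1},x_k)$ is the $\mu_k\otimes N(0,1)$ measure of the section of $D(S_k)$ at $(h_{k-1},x_k)$, so (4.1) makes $D(\bar S_k)$ convex. Finally, $D(S_{k-1})$ is a projection of $D(\bar S_k)$.

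We claim that if $D(S)$ is convex, and $\nu$ has a log-concave density with mean $c$, then

$$\int(1-S)\,d\nu\ge\min\{\Phi(-1),\,1-S(c)\}. \tag{4.3}$$

It suffices to show that the integral is at least $\Phi(-\beta)$ whenever $\beta\ge1$ and $S(c)<\Phi(\beta)$. We may assume that $D(S)$ is nonempty. Separation provides a linear function $\ell$ and a number $\alpha$ with

$$\ell(y-c)+\alpha(t-\beta)<0\quad\text{for all }(y,t)\in D(S).$$

Here $\alpha\ge0$, because $t$ can be decreased freely in $D(S)$. If $\alpha=0$, then $S$ vanishes on a half-space containing $c$, and Grünbaum's inequality makes the integral at least $1/e>\Phi(-\beta)$. Otherwise normalize to $\alpha=1$. Then $1-S(y)\ge\Phi(\ell(y-c)-\beta)$, and Lemma 5 applies. This proves (4.3).

Put $Z_k=\min\{1,(1-S_k(h_k))/\Phi(-1)\}$. Applying (4.3) to each component of a mixture in Lemma 1 gives, for $Q\in\mathcal Q$,

$$E_Q[Z_k\mid\xi_1,\dots,\xi_{k-1}]\le\min\Big\{1,\frac{1-\bar S_k(h_{k-1},x_k)}{\Phi(-1)}\Big\}=Z_{k-1}.$$

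Since $Z_N$ is the indicator of failure and $Z_0\le p^*/\Phi(-1)$, the result follows. □

This guarantee covers a familiar class of disturbances. A random vector $Y$ is *1-subgaussian* if it has mean 0 and $\mathrm{prob}\{|v\cdot Y|>t\}\le2e^{-t^2/2}$ for all unit vectors $v$ and all $t\ge0$. Strengthening Talagrand's comparison theorem [23], van Handel [14, Theorem 1.1] proved that the law of such a vector is $\preceq N(0,c_0^2I)$ for a universal constant $c_0$. Theorem 3 therefore has the following consequence.

**Corollary 3** *Let $K$ be compact and convex. Compute $p^*$ and the policy of Theorem 3 for $\mu_k=N(0,c_0^2I)$. That policy fails with probability at most $6.31p^*$ under every noise process whose conditional laws, given the past, are 1-subgaussian.*

## 5 Examples on the limits of the comparison

The scalar bound recalled in Sect. 1 might suggest that the best constant in Theorem 2 is $e$. Two stages with recourse already rule that out.

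**Example 1: the constant exceeds $e$.** Let $\xi_1,\xi_2$ be exponential with mean 1. The only decision is $x_2=(a,b)$, and

$$K=\{\,a\le\xi_2\le b,\quad b-2a<7-6\xi_1\,\}.$$

We first show that $\bar p^*=1$. The adversary fixes $\xi_1=1$, so a policy that has not already failed must have $b-2a<1$. If $1\notin[a,b]$, the adversary fixes $\xi_2=1$. Otherwise there exists $\theta$ with $0\le b-1<\theta<2a$. The adversary then replaces $\xi_2$ by its conditional mean on $[0,\theta]$ or $(\theta,\infty)$. The first of these means is at most $\theta/2<a$, and the second is $\theta+1>b$. Failure is certain in every case.

In the nominal problem, put $y=7-6\xi_1$ and choose $a=\max\{0,\log2-y\}$ and $b=y+2a-\varepsilon$. As $\varepsilon\searrow0$, the conditional probability of success tends to $1-e^{-y}$ if $y\ge\log2$, and to $e^y/4$ otherwise. This is the distribution function of $\log2+Z$, where $Z$ has density $\frac12e^{-|z|}$. Taking $Z$ independent of $\xi_1$, we get

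$$p^*\le\mathrm{prob}\{6\xi_1+Z>7-\log2\}\le Ee^{-(7-\log2-Z)/6}=\tfrac{36}{35}\,e^{-(7-\log2)/6}<0.3596.$$

Thus $\bar p^*>2.78\,p^*$.

**Example 2: separate convexity is not enough.** Let $\xi_k=1-T_k$, with independent exponential variables $T_k$ of mean 1, and let

$$K=\Big\{\sum_{k=1}^Nx_k\xi_k\ge1\Big\}.$$

This set is convex in the decisions for fixed noise, and in the noise for fixed decisions. The adversary can fix every $\xi_k=0$, so $\bar p^*=1$. On the other hand, the policy $x_k=\varepsilon^{-1}\big(1-\sum_{j<k}x_j\xi_j\big)_+$ succeeds as soon as some $\xi_k$ exceeds $\varepsilon$. Letting $\varepsilon\searrow0$ gives $p^*\le e^{-N}$. When the noise multiplies the decisions, the ratio can therefore grow exponentially with the horizon.

**Example 3: log-concavity cannot be dropped.** Take one stage, no decision, and $K=\{0\}$. Let $\xi_1$ equal 0 with probability $1-\varepsilon$, and $\pm1$ with probability $\varepsilon/2$ each. Then $p^*=\varepsilon$. The uniform law on $\{-\varepsilon,\varepsilon\}$ is dominated in convex order, so $\bar p^*=1$. Finite scenario models thus enter the theory as dominated laws, as in Corollary 1, and cannot in general serve as the nominal law.

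The best constant in Theorem 2 lies between 2.78 and 47, and its exact value remains open. We also do not know whether, for general log-concave noise, the ordinary dynamic programming policy has a horizon-free guarantee like the one in Theorem 3.
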